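# Facility Location with Nested Submodular Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric facility location with splittable demands in which the hard capacity of a facility is a monotone submodular function of the set of clients it serves. Without further assumptions this problem is as hard as set cover. We show that it has a constant factor approximation whenever the facilities of positive cost are nested, that is, given in an order along which their capacity functions increase pointwise. The algorithm is deterministic, runs in polynomial time with value oracles, violates no capacity, and has ratio 480. If these facilities form $w$ chains, each nested up to a factor $\beta$, the ratio is $\max\{480\beta,18w\}$.

One special case asks that the clients of each facility be independent in a common matroid, with arbitrary opening costs and nonuniform hard capacities. To our knowledge no constant was known here even without the capacities. We also show that submodularity cannot be replaced by convexity: with several linear resource constraints, the problem is as hard as set cover even when all facilities have the same capacities.

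## 1 Introduction

We are given clients and facilities in a metric space. Client $j$ has a demand $d_j$, which may be split among facilities. Facility $i$ can be opened once, at cost $f_i$. An open facility $i$ can supply at most $r_i(T)$ units in total to any set $T$ of clients, where $r_i$ is monotone and submodular. Shipping one unit costs the distance it travels. We want to meet all demand at the least total cost of opening and shipping. We call the capacities *nested* if the facilities can be listed so that $r_1\le r_2\le\cdots$ as set functions.

The following are examples of nested capacities.

- *Ordinary hard capacities.* Here $r_i(T)=u_i$ for every nonempty $T$.
- *Incompatible clients.* Let $d_j=1$ and $r_i(T)=\min\{u_i,r(T)\}$, where $r$ is the rank function of a matroid on the clients. Facility $i$ then serves an independent set of at most $u_i$ clients. For instance, a partition matroid keeps the members of each group at different facilities, wherever those members are located.
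- *Fault tolerance.* If $r_i(T)=\min\{u_i,|T|\}$, an integral solution connects client $j$ to $d_j$ distinct facilities.
- *Graded facilities.* Suppose that demand passes through a network of internal resources at each facility, and that $r_i(T)$ is the maximum flow that the clients in $T$ can send through it. The capacities are nested if a facility of higher grade has at least as much of every resource. This includes any number of products, provided that the vectors of per-product capacities are totally ordered.

Ordinary hard capacities are well understood. Korupolu, Plaxton and Rajaraman [13] and Chudak and Williamson [6] analyzed local search for equal capacities. Pál, Tardos and Wexler [15] obtained the first constant for arbitrary capacities, and later work [14, 18, 2] lowered it to $5+\epsilon$. Mahdian and Pál [14] also allowed a facility's cost to be any nondecreasing function of its total load. An, Singh and Svensson [1] found a linear programming relaxation with a constant gap, and Kao [12] improved its analysis. These algorithms rely on the fact that a unit of free capacity can be given to any client. This fails once the capacity depends on which clients are served.

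Friggstad and Wu [9] recently studied the case in which all facilities share one matroid. They gave a $(1+\sqrt2+\epsilon)$-approximation when all opening costs are equal, and a $(15+\epsilon)$-approximation for general opening costs when the matroid is a partition matroid. They also showed that if each facility has its own matroid, the problem is as hard as set cover, even when all distances are zero.

We show that a linear order on the facilities is enough for a constant factor, whatever the submodular functions and opening costs are. The order is needed only among facilities of positive cost. Free facilities, such as those already built, may have unrelated submodular capacities. We have not optimized the constant 480, and the ratios above are much better in the special cases they cover.

The algorithm takes a fractional solution and either rounds it or cuts it off. It chooses the facilities from their fractional openings, costs, positions and order alone, without evaluating any capacity function. It then solves an assignment problem for the chosen facilities. From the dual prices it writes down a single linear inequality that holds for all integral solutions. If the fractional solution satisfies this inequality too, the assignment is cheap.

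The inequality comes from a path decomposition of the difference between two assignments, as in [13, 6, 15]. In those papers demand is moved along the paths, or along shortcuts of them. With submodular capacities such moves need not be feasible. We use the paths only to compare prices, and arrange that prices never decrease along them.

Several ingredients come from earlier work.

- Rounding or cutting goes back to Carr et al. [4], and our inequality plays the role of their knapsack-cover inequalities.
- Opening the facilities of large fractional value, and limiting their use to a multiple of the fractional assignment, is from [1].
- Chakrabarty, Grant and Könemann [5] reduced capacitated covering to covering with priorities.
- Lemma 5.1 is a primal-dual argument in the style of [11], with pruning in priority order as in [16].
- Lemma 5.2 follows the sample-and-repair approach of quasi-uniform sampling [17, 3].
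- Writing a facility's dual contribution as an integral of ranks is standard, and is also used in [9].

Section 2 fixes notation and Section 3 presents the algorithm. Section 4 proves the inequality and uses it to bound the service cost. Section 5 constructs the set of open facilities and bounds its cost. Section 6 derives the approximation guarantee and shows that two natural extensions of the model are hard.

## 2 Definitions

Let $F$ be the set of facilities, $D$ the set of clients, and $c$ a metric on $F\cup D$. Distinct points may be at distance zero. Distances, demands $d_j$ and costs $f_i$ are nonnegative integers written in binary. Each $r_i:2^D\to\mathbb Z_{\ge0}$ is monotone and submodular, has $r_i(\emptyset)=0$, and is given by a value oracle. The input size includes the length of each $r_i(D)$.

For a vector $h$ and a set $T$ we write $h(T)=\sum_{j\in T}h_j$. The *polymatroid* of facility $i$ is
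$$P_i=\{h\in\mathbb R^D_{\ge0}: h(T)\le r_i(T)\text{ for all }T\subseteq D\}.$$

A *solution* $(S,x)$ consists of a set $S\subseteq F$ and vectors $x_i=(x_{ij})_{j\in D}$. We require $x_i\in P_i$ for $i\in S$, $x_i=0$ for $i\notin S$, and $\sum_i x_{ij}=d_j$ for all $j$. The *facility cost* is $f(S)$ and the *service cost* is $c(x)=\sum_{i,j}c_{ij}x_{ij}$. Let $c_s(S)$ be the least service cost possible with $S$, or $\infty$ if there is no assignment. We assume that $c_s(F)<\infty$.

Let $w$ and $\beta$ be positive integers. An instance is *$(w,\beta)$-nested* if it comes with a partition of the facilities of positive cost into $w$ *chains*, each with a linear order $\preceq$, such that
$$i\preceq k\quad\Longrightarrow\quad r_i(T)\le\beta\, r_k(T)\ \text{ for all }T\subseteq D.$$
The notation $i\preceq k$ always implies that $i$ and $k$ are in the same chain. A nested instance has $w=\beta=1$. Throughout we set
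$$\gamma=\max\{160\beta,\,6w\}.$$

We use four standard facts.

**(F1)** For $a\in\mathbb R^D$, the greedy algorithm [8] gives
$$\max_{h\in P_i}a\cdot h=\int_0^\infty r_i(\{j:a_j\ge\theta\})\,d\theta .$$
Since $a\cdot h\le\int_0^\infty h(\{j:a_j\ge\theta\})\,d\theta$, every maximizer has $h(T)=r_i(T)$ for each set $T=\{j:a_j\ge\theta\}$ with $\theta>0$.

**(F2)** For fixed $S$, the assignments form a face of the intersection of two integral polymatroids. Hence any linear cost has an integral minimizer among them [8]. In particular, unit demands need never be split.

**(F3)** The constraints of $P_i$ can be separated in polynomial time by submodular minimization. For linear programs with such constraints, the ellipsoid method finds an optimal vertex and a basic optimal dual solution in polynomial time [10, Chapters 6 and 10].

**(F4)** In a transportation problem, all supplies can be shipped if and only if every set of sources has total supply at most the total capacity of the targets allowed to it. This is Hall's condition.

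## 3 The Algorithm

We start from the natural relaxation:
$$
\begin{aligned}
\textstyle\sum_i x_{ij}&=d_j &&\text{for all } j\in D,\\
x_i(T)&\le y_i\,r_i(T) &&\text{for all } i\in F,\ T\subseteq D,\\
y_i&=1&&\text{whenever } f_i=0,\\
x\ge0,\quad 0&\le y\le1 .
\end{aligned}\tag{1}
$$
Its gap is unbounded even for ordinary capacities. The procedure below takes a point $(x,y)$ satisfying (1). It returns either a set of facilities or a valid inequality that $(x,y)$ violates. Section 6 runs it inside the ellipsoid method.

**Step 1: choose the facilities.** Give facility $i$ the *weight* $\mu_i=\gamma y_i$. Call $i$ *large* if $\mu_i\ge1$ and *small* otherwise, and let $L$ be the set of large facilities. Free facilities are large, so every small facility lies in a chain. The *radius* of a small facility $i$ is
$$\rho_i=\min\bigl\{t\ge0:\ \mu(\{k\text{ small}: k\succeq i,\ c_{ik}\le t\})\ge1\bigr\},$$
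with $\rho_i=\infty$ if there is no such $t$. The following lemma is proved in Section 5.

**Lemma 3.1** *In deterministic polynomial time we can find a set $R$ of small facilities with $f(R)\le3\sum_{i\text{ small}}f_i\mu_i$ and the following property. For every real $t\ge0$ there are numbers $\pi_t(i,s)\ge0$, indexed by the small $i$ with $\rho_i\le t$ and by $s\in R$, such that*

*(a) $\sum_s\pi_t(i,s)=\mu_i$ for every such $i$;*

*(b) $\sum_i\pi_t(i,s)\le16$ for every $s\in R$;*

*(c) $\pi_t(i,s)>0$ only if $s\succeq i$ and $c_{is}\le6t$.*

The same set $R$ works for all $t$, although $\pi_t$ changes with $t$. We take $S=L\cup R$.

**Step 2: assign the demand.** Let $b_{ij}$ be $3x_{ij}$ rounded up to a multiple of $1/M$, where $M=64(1+\sum_{i,j}c_{ij})$. Let $\Pi=315\,d(D)\max_{i,j}c_{ij}+1$. In the next linear program, large facilities serve demand for free, but only up to the limits $b_{ij}$. Demand can also be left unserved, at a penalty of $\Pi$ per unit.
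$$
\begin{aligned}
\text{minimize}\quad &\textstyle\sum_{s\in R}\sum_j c_{sj}h_{sj}+\Pi\sum_j\nu_j\\
\text{subject to}\quad &\textstyle\sum_{i\in S}h_{ij}+\nu_j\ge d_j &&\text{for all } j\in D,\\
&h_{ij}\le b_{ij}&&\text{for all } i\in L,\ j\in D,\\
&h_i\in P_i\ \text{ for all } i\in S,\qquad \nu\ge0 .
\end{aligned}\tag{2}
$$
Surplus can always be removed, so some optimal vertex $(h,\nu)$ meets every demand exactly. We compute such a vertex. Let $V$ be its objective value, and let $g$ be the restriction of $h$ to the large facilities. Then
$$c(g)\le3c(x)+1/64.\tag{3}$$

**Step 3: round the prices.** Take a basic optimal dual solution of (2). Let $p_j\ge0$ be the multiplier of the demand constraint of $j$, and let $\lambda_{ij}\ge0$ be the multiplier of $h_{ij}\le b_{ij}$. For $i\in L$ put $q_{ij}=\max\{0,p_j-\lambda_{ij}\}$.

Round $p_j$ and $q_{ij}$ down to numbers of the form $2^a$ with $a\in\mathbb Z$, leaving zeros unchanged. Call the results $\hat p_j$ and $\hat q_{ij}$. A pair $(i,j)\in L\times D$ is *level* if $\hat q_{ij}=\hat p_j$ and *steep* if $\hat q_{ij}<\hat p_j$. Define
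$$
\begin{aligned}
v_j&=d_j-\textstyle\sum_{i:(i,j)\text{ level}}g_{ij},\\
U_j&=\{i\text{ small}:\ 26c_{ij}\le\hat p_j<13\rho_i\},\\
A&=\{(i,j):\ i\text{ small},\ 13\rho_i\le\hat p_j\}.
\end{aligned}
$$

**Step 4: test one inequality.** Treat all of the data above as constants, and consider this linear inequality in variables $(x',y')$:
$$
\begin{aligned}
\sum_j\hat p_jv_j\ \le\ &\sum_{(i,j)\text{ steep}}\bigl(\hat p_jx'_{ij}+\hat q_{ij}g_{ij}\bigr)+26\bigl(c(x')+c(g)\bigr)\\
&+\sum_j\hat p_jv_j\,y'(U_j)+\sum_{(i,j)\in A}\hat p_jx'_{ij}.
\end{aligned}\tag{4}
$$
If $(x,y)$ violates (4), return the inequality. Otherwise return $S$.

All four steps take polynomial time. The analysis needs three properties of the prices. Put
$$\delta_j=d_j-\sum_{i\in L}g_{ij}\ge0,\qquad W=\sum_{s\in R}\int_0^\infty r_s(\{j:p_j-c_{sj}\ge\theta\})\,d\theta .$$

**Lemma 3.2**

*(a) If $i\in L$, $\tau$ is a power of two, and $T=\{j:\hat q_{ij}\ge\tau\}$, then $g_i(T)=r_i(T)$.*

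*(b) If $(i,j)$ is steep, then $g_{ij}\ge3x_{ij}$ and $\hat q_{ij}\le\hat p_j/2$.*

*(c) $\sum_jp_j\delta_j=V+W$.*

**Proof.** Move the first two families of constraints of (2) into the objective, with multipliers $p$ and $\lambda$. By duality, $(h,\nu)$ is optimal for the resulting problem, which separates over the facilities. Thus for $i\in L$ the vector $g_i$ maximizes $\sum_j(p_j-\lambda_{ij})h_j$ over $P_i$. For $s\in R$ the vector $h_s$ maximizes $\sum_j(p_j-c_{sj})h_j$ over $P_s$. Also, $\nu_j>0$ implies $p_j=\Pi$.

Part (a) follows from (F1), because $T=\{j:p_j-\lambda_{ij}\ge\tau\}$.

A steep pair has $\lambda_{ij}>0$, so $g_{ij}=b_{ij}\ge3x_{ij}$ by complementary slackness. The other claim in (b) follows from the rounding.

Finally, (F1) gives $W=\sum_{s\in R}\sum_j(p_j-c_{sj})h_{sj}$. Adding $V$ and using $\delta_j=\sum_{s\in R}h_{sj}+\nu_j$ gives (c). ∎

## 4 The price graph and bounding the service cost

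We first show that no solution violates (4). We then show that $S$ has low service cost whenever $(x,y)$ satisfies (4).

**The price graph.** Fix any solution $(S^*,x^*)$, and let $y^*$ be the indicator vector of $S^*$. Consider a large facility $i$. For each set $T$ in Lemma 3.2(a),
$$x^*_i(T)\le r_i(T)=g_i(T).$$
This is Hall's condition for matching the load $x^*_i$ to load of $g_i$ whose price $\hat q$ is at least as high. By (F4) there are numbers $m_i(j,k)\ge0$, for clients $j$ with $\hat q_{ij}>0$, such that
$$\sum_km_i(j,k)=x^*_{ij},\qquad\sum_jm_i(j,k)\le g_{ik},\qquad m_i(j,k)>0\ \Rightarrow\ \hat q_{ik}\ge\hat q_{ij}.$$
We do not claim that $j$ can replace $k$ at facility $i$. The matching is used only for accounting.

The *price graph* has a node for each client with $\hat p_j>0$, and one sink. The following arcs leave node $j$.

- For $i\in L$ with $(i,j)$ level, and each $k$ with $(i,k)$ level and $m_i(j,k)>0$, an arc to $k$. It has flow $m_i(j,k)$ and length $c_{ij}+c_{ik}$.
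- *Exit 1.* For $i\in L$ with $(i,j)$ steep, an arc to the sink with flow $x^*_{ij}$ and length 0.
- *Exit 2.* For $i\in L$ with $(i,j)$ level, and each $k$ with $(i,k)$ steep, an arc to the sink with flow $m_i(j,k)$ and length 0.
- *Exit 3.* For small $i$, an arc to the sink with flow $x^*_{ij}$ and length $c_{ij}$.

On an arc from $j$ to $k$ we have $\hat p_k=\hat q_{ik}\ge\hat q_{ij}=\hat p_j$. So $k$ is indeed a node, and $\hat p$ never decreases along a path. The sum over all arcs of flow times length is at most $c(x^*)+c(g)$.

**Lemma 4.1** *The point $(x^*,y^*)$ satisfies (4).*

**Proof.** The flow leaving node $j$ is $d_j$. The flow entering it is at most $\sum_{i:(i,j)\text{ level}}g_{ij}=d_j-v_j$. Decompose the flow into cycles and paths to the sink. The paths that start at $j$ have total weight at least $v_j$. Discard the cycles, and scale these paths down to total weight exactly $v_j$.

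Charge each path its weight times the price $\hat p$ of its first node. The total charge is the left side of (4). We bound it according to the last arc of the path.

A path that takes Exit 1 through $(i,j)$ starts at a price of at most $\hat p_j$. Such paths are charged at most $\sum_{(i,j)\text{ steep}}\hat p_jx^*_{ij}$ in total.

A path that takes Exit 2 through $(i,j)$ and $(i,k)$ starts at a price of at most $\hat p_j=\hat q_{ij}\le\hat q_{ik}$. Such paths are charged at most $\sum_{(i,k)\text{ steep}}\hat q_{ik}g_{ik}$ in total.

Now suppose that a path starts at $j_0$ and takes Exit 3 through $(i,j)$. By the triangle inequality its length is at least $c_{ij_0}$. There are three cases.

1. If $\hat p_{j_0}<26c_{ij_0}$, the starting price is at most 26 times the length. Such paths are charged at most $26(c(x^*)+c(g))$ in total.

2. If $i\in U_{j_0}$, then $y^*(U_{j_0})\ge1$, because $i$ is open in $S^*$. The paths from $j_0$ have total weight $v_{j_0}$, so those of this kind are charged at most $\hat p_{j_0}v_{j_0}y^*(U_{j_0})$.

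3. Otherwise $13\rho_i\le\hat p_{j_0}\le\hat p_j$, so $(i,j)\in A$. Such paths are charged at most $\sum_{(i,j)\in A}\hat p_jx^*_{ij}$ in total.

These bounds add up to the right side of (4). ∎

**The fractional point.** We now bound the last two terms of (4) at $(x,y)$. These are the only two places in this section where the chains are used.

**Lemma 4.2** *For every client $j$, $y(U_j)\le1/6$.*

**Proof.** Take a chain that meets $U_j$, and let $i$ be its lowest member in $U_j$. Every member $k$ of $U_j$ in this chain has $k\succeq i$ and $c_{ik}\le\hat p_j/13<\rho_i$. By the definition of $\rho_i$, these members have total weight less than 1. Hence $y(U_j)\le w/\gamma\le1/6$. ∎

**Lemma 4.3** $\sum_{(i,j)\in A}\hat p_jx_{ij}\le26c(x)+\frac25W$.

**Proof.** The pairs with $\hat p_j<26c_{ij}$ contribute at most $26c(x)$. We group the other pairs by the value $\tau=\hat p_j$, ignoring $\tau=0$.

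Fix a power of two $\tau$ and let $t=\tau/13$. For small $i$ and for $s\in R$ put
$$T_i=\{j:\hat p_j=\tau,\ c_{ij}\le\tau/26\},\qquad J_{s,\tau}=\{j:\hat p_j=\tau,\ c_{sj}\le\tau/2\}.$$
If $\pi_t(i,s)>0$, then $s\succeq i$ and $c_{is}\le6\tau/13$. Hence $T_i\subseteq J_{s,\tau}$, and $r_i(T_i)\le\beta r_s(J_{s,\tau})$. By (1) and Lemma 3.1, the group contributes
$$\tau\sum_{i:\rho_i\le t}x_i(T_i)\ \le\ \frac\tau\gamma\sum_{i:\rho_i\le t}\sum_{s\in R}\pi_t(i,s)\,r_i(T_i)\ \le\ \frac{16\beta}{\gamma}\sum_{s\in R}\tau\,r_s(J_{s,\tau}).$$

Every $j\in J_{s,\tau}$ has $p_j-c_{sj}\ge\tau/2$. So for $\theta\in(\tau/4,\tau/2]$, the integrand for $s$ in the definition of $W$ is at least $r_s(J_{s,\tau})$. These intervals are disjoint for different powers of two. Therefore
$$\sum_\tau\sum_{s\in R}\tau\,r_s(J_{s,\tau})\le4W.$$
The lemma follows because $64\beta/\gamma\le2/5$. ∎

**Lemma 4.4** *If $(x,y)$ satisfies (4), then $c_s(S)<315c(x)+1$. In particular, $S$ can serve all of the demand.*

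**Proof.** Let $\Delta=\sum_j\hat p_j\delta_j$ and $\Gamma=\sum_{(i,j)\text{ steep}}\hat p_jg_{ij}$. The left side of (4) equals $\Delta+\Gamma$. By Lemma 3.2(b), the first sum on its right side is at most $(\frac13+\frac12)\Gamma$. With Lemmas 4.2 and 4.3, inequality (4) gives
$$\Delta+\Gamma\le\tfrac56\Gamma+26\bigl(c(x)+c(g)\bigr)+\tfrac16(\Delta+\Gamma)+26c(x)+\tfrac25W .$$
The terms in $\Gamma$ cancel. Since $\hat p_j\ge p_j/2$, Lemma 3.2(c) gives $\Delta\ge(V+W)/2$. Thus
$$\tfrac5{12}(V+W)\le52c(x)+26c(g)+\tfrac25W .$$
As $5/12>2/5$ and $W\ge0$, we obtain $V\le124.8\,c(x)+62.4\,c(g)$. By (3),
$$c(g)+V\le124.8\,c(x)+63.4\,c(g)<315c(x)+1\le\Pi .$$

Regard $\nu$ as the load of an extra facility with capacity function $d(T)$ and cost $\Pi$ per unit. Then $(h,\nu)$ is an assignment to $S$ and this extra facility, and its full cost is $c(g)+V$. By (F2) there is an integral assignment that costs no more. Its cost is below $\Pi$, so it does not use the extra facility. ∎

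## 5 Bounding facility costs

This section proves Lemma 3.1. The chains can be treated separately, so we fix one, and "facility" now means a small facility of that chain. For a set $X$ of facilities write $\operatorname{cost}(X)=\sum_{i\in X}f_i\mu_i$, and let $C$ be the set of all of them.

We first ignore the load bound (b) and find one suitable target for each facility.

**Lemma 5.1** *We can find a set $Z\subseteq C$ with $f(Z)\le\operatorname{cost}(C)$ such that every $i\in C$ of finite radius has some $z(i)\in Z$ with $z(i)\succeq i$ and $c_{i,z(i)}\le3\rho_i$.*

**Proof.** For $i$ of finite radius let $N_i=\{k\in C:k\succeq i,\ c_{ik}\le\rho_i\}$, so that $\mu(N_i)\ge1$. Give $i$ a value $\alpha_i$, initially zero. Call $k$ *tight* when $\sum_{i:k\in N_i}\alpha_i=f_k$.

Process these facilities in order of nondecreasing radius. For each $i$, raise $\alpha_i$ until $N_i$ contains a tight facility. If it already contains one, $\alpha_i$ stays zero. No sum $\sum_{i:k\in N_i}\alpha_i$ ever exceeds $f_k$, so
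$$\sum_i\alpha_i\le\sum_i\alpha_i\,\mu(N_i)\le\operatorname{cost}(C).$$

Say that two facilities *conflict* if both lie in one set $N_i$ with $\alpha_i>0$. Scan the tight facilities from the top of the chain down. Add each to $Z$ unless it conflicts with one already added. Each positive $\alpha_i$ then pays toward at most one member of $Z$, so $f(Z)\le\sum_i\alpha_i$.

Given $i$, let $k\in N_i$ be a facility that is tight just after $i$ is processed. If $k\in Z$, take $z(i)=k$. Otherwise there are $z\in Z$ with $z\succeq k$, and $i'$ with $\alpha_{i'}>0$, such that $k,z\in N_{i'}$. Once $k$ is tight, no set containing it is raised. So $i'$ was processed no later than $i$, and $\rho_{i'}\le\rho_i$. Then $z\succeq i$ and $c_{iz}\le\rho_i+2\rho_{i'}\le3\rho_i$, so we take $z(i)=z$. ∎

For $z\in Z$ let $G=\{i:z(i)=z\}$ be its *group*. A group may be too heavy for $z$ alone, so we open more facilities inside it. For $i\in G$ and $t\ge\rho_i$ define the *quadrant*
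$$Q(t,i)=\{k\in G:\ \rho_k\le t,\ k\succeq i\}.$$

**Lemma 5.2** *For each group $G$ we can find $R_G\subseteq G$ with $f(R_G)\le2\operatorname{cost}(G)$ such that every quadrant $Q$ satisfies*
$$\mu(Q)\le8+8\,|R_G\cap Q| .$$

**Proof.** We first show how to repair an arbitrary set $X\subseteq G$ so that it has the property. We then choose $X$.

*The repair.* Let $m$ range over $4,8,16,\dots$, up to $|G|$. For $i\in G$, let $Q_m(i)$ be the quadrant $Q(t,i)$ for the least $t\ge\rho_i$ at which its weight is at least $m$, if there is such a $t$. Say that $i$ *fails at $m$* if $Q_m(i)$ exists and $|X\cap Q_m(i)|<m/2$. Let $B_m$ be the set of facilities that fail at $m$.

For each $t$ at which $B_m(t)=\{k\in B_m:\rho_k\le t\}$ has weight at least $m$, let $H_m(t)$ be the shortest top segment of $B_m(t)$ that has weight at least $m$. A facility $k\in B_m$ lies in $H_m(t)$ exactly when two conditions hold: $\rho_k\le t$, and the members of $B_m(t)$ strictly above $k$ have weight less than $m$. As $t$ grows, the first condition can only become true and the second can only become false. Hence $k$ belongs to $H_m(t)$ for an interval of values of $t$.

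Only values of $t$ that are radii matter. The system
$$\xi(H_m(t))\ge m/2\ \text{ for all such }t,\qquad\xi\in[0,1]^{B_m}$$
therefore has consecutive ones in each column, and is totally unimodular. The vector $\mu/2$ satisfies it. So we can find $Y_m\subseteq B_m$ that contains at least $m/2$ members of every $H_m(t)$ and has $f(Y_m)\le\frac12\operatorname{cost}(B_m)$. Put $R_G=X\cup\bigcup_mY_m$.

*The property.* Let $Q=Q(t,i)$ have weight at least 8, since otherwise there is nothing to prove. Choose $m$ with $2m\le\mu(Q)<4m$. Let $Q'$ be the set of $k\in Q$ with $\mu(Q(t,k))\ge m$. The rest of $Q$ is a top segment of weight less than $m$, so $\mu(Q')\ge m$. For $k\in Q'$, the set $Q_m(k)$ exists and $Q_m(k)\subseteq Q(t,k)\subseteq Q$.

If some $k\in Q'$ does not fail at $m$, then $|X\cap Q|\ge m/2$. Otherwise $Q'\subseteq B_m$. Then $Q\cap B_m$ is a top segment of $B_m(t)$ of weight at least $m$, so it contains $H_m(t)$, and $|Y_m\cap Q|\ge m/2$. In both cases $|R_G\cap Q|\ge m/2>\mu(Q)/8$.

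*The cost.* If $i$ fails at $m$, then $|X\cap Q_m(i)|<\mu(Q_m(i))/2$. Consequently $f(R_G)\le\Phi(X)$, where
$$\Phi(X)=f(X)+\sum_m\ \sum_{i:\,Q_m(i)\text{ exists}}\frac{f_i\mu_i}{2}\left(\frac{|X\cap Q_m(i)|-\mu(Q_m(i))}{\mu(Q_m(i))/2}\right)^2 .$$
Let $X$ contain each $i\in G$ independently with probability $\mu_i<1$. Then $|X\cap Q_m(i)|$ has mean $\mu(Q_m(i))\ge m$ and variance at most its mean. Each square above thus has expectation at most $4/m$, and
$$\mathbb E\,\Phi(X)\le\operatorname{cost}(G)\Bigl(1+\sum_{m=4,8,\dots}\frac2m\Bigr)\le2\operatorname{cost}(G).$$
The function $\Phi$ is an explicit quadratic polynomial in the indicator variables of $X$. The method of conditional expectations therefore finds, in deterministic polynomial time, a set $X$ with $\Phi(X)\le2\operatorname{cost}(G)$. ∎

**Proof of Lemma 3.1.** Let $R$ be the union, over all chains, of $Z$ and the sets $R_G$. The groups are disjoint, so Lemmas 5.1 and 5.2 give the bound on $f(R)$.

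Fix $t$ and the group $G$ of some $z\in Z$. Each $i\in G$ with $\rho_i\le t$ is a source with supply $\mu_i$. There is one target of capacity 8 at $z$, and one at each member of $R_G$. Source $i$ may use the target at $z$ and the targets in $R_G\cap Q(t,i)$.

A set of sources with lowest member $i$ is contained in $Q(t,i)$. Its supply is thus at most $8+8|R_G\cap Q(t,i)|$, which is the capacity allowed to $i$. By (F4) all supplies can be shipped. Let $\pi_t$ be the sum of these shipments over all groups. This gives (a).

A facility is a target at most once as a member of $Z$, and at most once as a member of some $R_G$. This gives (b).

Every target allowed to $i$ is at least as high as $i$ in the chain. Both $i$ and the target lie within distance $3t$ of $z$. This gives (c). ∎

Every large facility has $f_i\le f_i\mu_i$. Together with Lemma 3.1 this bounds the cost of $S=L\cup R$.

**Lemma 5.3** $f(S)\le3\gamma\sum_if_iy_i$.

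## 6 Approximation Guarantee

**Theorem 6.1** *Metric facility location with $(w,\beta)$-nested monotone submodular capacities, given by value oracles, has a deterministic polynomial time approximation algorithm with ratio $\max\{480\beta,18w\}$. The solution opens each facility at most once, respects all capacities, and has an integral assignment. For nested capacities the ratio is 480.*

**Proof.** We first bound the size of the inequalities. The data of (2) depend on $(x,y)$ only through the sets $L$ and $R$ and the numbers $b_{ij}$, which are multiples of $1/M$ and at most $3d_j$. We use a vertex and a basic dual solution. So every inequality (4) has encoding length at most some $\ell$ that is polynomial in the input size and independent of $(x,y)$.

For an integer $K\ge0$, let $\mathcal P_K$ be the polytope defined by (1), the constraint $\sum_if_iy_i+c(x)\le K$, and all inequalities of length at most $\ell$ that hold for every solution. We may assume that an optimal solution opens all free facilities. Hence $\mathcal P_K$ is nonempty whenever $K\ge\mathrm{OPT}$.

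Run the ellipsoid method to find a point of $\mathcal P_K$ [10, Chapter 6]. For each point that it queries or outputs, first check (1) and the cost constraint. If these hold, apply the procedure of Section 3. By Lemma 4.1, an inequality returned by the procedure separates the point from $\mathcal P_K$. So in polynomial time, either the method reports that $\mathcal P_K$ is empty, or the procedure returns a set $S$.

In the first case $K<\mathrm{OPT}$. In the second case, Lemmas 4.4 and 5.3 give
$$f(S)+c_s(S)<3\gamma\sum_if_iy_i+315c(x)+1\le3\gamma K+1 .$$
The left side is an integer by (F2), so it is at most $3\gamma K$.

Binary search finds a value $K$ for which a set is returned, and for which either $K=0$ or $\mathcal P_{K-1}$ was reported empty. This value has $K\le\mathrm{OPT}$. We output the set $S$ with an optimal integral assignment. Finally, $3\gamma=\max\{480\beta,18w\}$. ∎

**Corollary 6.2** *Suppose that clients have unit demands, and that facility $i$ may serve any set of at most $u_i$ clients that is independent in a matroid common to all facilities. For metric distances and arbitrary $u_i$ and $f_i$, there is a polynomial time 480-approximation using an independence oracle.*

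**Proof.** The functions $\min\{u_i,r(T)\}$ are monotone and submodular. They are nested when the facilities are sorted by $u_i$. ∎

The hardness result of [9] shows that some assumption relating the facilities is needed. We close with two further limits of the model. Both use the fact that set cover is NP-hard to approximate within some constant times the logarithm of the instance size [7]. The first shows that the order does not help without submodularity.

**Theorem 6.3** *Suppose that all the $P_i$ are replaced by one polytope $\{h\ge0:Bh\le\mathbf 1\}$, where $B$ is a nonnegative matrix given in the input, and that assignments may be fractional. Unless $\mathrm P=\mathrm{NP}$, the metric problem has no polynomial time $o(\log|D|)$-approximation.*

**Proof.** Take a set cover instance with elements $1,\dots,n$ and $m$ sets. Let $N=2m$ and $H=4mn^2N$. The rows of $B$ are resources $0,1,\dots,n$, and every facility has one unit of each.

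Create a point for each set, with distance $1/n$ between distinct points. At the point of set $s$ put $N$ free facilities, one facility of cost 1, and a *heavy* client of demand $H$. The whole demand of this client consumes $N$ units of resource 0 and $N$ units of each resource $e\notin s$. For each element $e$, put a *light* client of demand 1 at an arbitrary point. It consumes $N$ units of resource $e$ and $1/n$ unit of resource 0.

Given a cover of size $k$, open all free facilities and the $k$ paid facilities of the cover. Serve each heavy client at its own point, and send each light client to a chosen set that contains its element. Spreading the load at each point evenly over its open facilities is feasible. The cost is at most $k+1$.

Conversely, take a solution of cost at most $m$. Let $\xi_s$ be the fraction of the heavy client at $s$ that is served elsewhere. Then $\sum_s\xi_s\le mn/H=1/(4nN)$. Suppose that some element $e$ is in none of the sets whose paid facility is open.

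At a point $s$ whose paid facility is closed, at most $N\xi_s$ units of resource 0 are left. So at most a fraction $nN\xi_s$ of the light client $e$ is served there. At a point $s$ whose paid facility is open, at most $1+N\xi_s$ units of resource $e$ are left. So the fraction served there is at most $1/N+\xi_s$. These fractions add up to at most $m/N+nN\sum_s\xi_s\le3/4$, a contradiction.

The open paid facilities therefore form a cover. For a solution of cost above $m$ we simply take all the sets. An $\alpha$-approximation thus gives a cover of size at most $\alpha(k+1)\le2\alpha k$, where $k$ is the size of an optimal cover. ∎

For ordinary capacities, a site may choose among several capacities at different costs, and a constant factor is still possible [14]. The second limit is that this does not carry over to all nested families.

**Theorem 6.4** *Suppose that each site must choose one of two capacity functions, each with its own cost, and that all these functions come from one nested family. Then the problem contains set cover, even when the functions are modular and all distances are zero.*

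**Proof.** Number the sets $1,\dots,m$, and let the clients be the elements. For $s=0,\dots,m$ define a modular function $r^{(s)}$ by letting $r^{(s)}(\{e\})$ be the number of sets among the first $s$ that contain $e$. These functions are nested. Site $s$ can have $r^{(s-1)}$ for free or $r^{(s)}$ at cost 1.

Give client $e$ the demand $1+\sum_{s=1}^m r^{(s-1)}(\{e\})$. Paying at site $s$ adds one unit of capacity for exactly the elements of set $s$. So a choice is feasible if and only if the sites that pay form a cover. ∎
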